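# Estimating decision tree learnability with few labels requires a superpolynomial blow-up

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanc, Gupta, Lange, and Tan showed that, for a monotone target, $\mathrm{polylog}(s)$ labels suffice to estimate the error of a greedy decision tree that competes with the best tree of size $s$. The greedy tree has size $s^{\Theta(\log s)}$, so a low estimate does not certify that any small tree is accurate. We prove that every estimator with this label budget must incur a superpolynomial blow-up.

For every constant $C\ge2$, it takes $\exp((\log s)^{\Omega(1/\log C)})$ labels to distinguish monotone targets on which some size-$s$ tree has error $o(1)$ from monotone targets on which every size-$s^C$ tree has error $\frac12-o(1)$. With polylogarithmically many labels the task remains impossible for $C=(\log s)^{\Omega(1/\log\log\log s)}$. These bounds are unconditional, hold under the uniform distribution, and allow adaptive membership queries. They extend to tolerant testing, reconstruction, and active local learning. Together with a short upper bound, they show that estimation with polynomial blow-up has label complexity $\exp((\log s)^{\Theta(1)})$ for monotone targets.

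## 1 Introduction

Learnability estimation, introduced by Kong and Valiant [KV18] and Blum and Hu [BH18], asks how well a model will fit a dataset before most of that dataset has been labeled. For decision trees, the basic question is whether the target is well approximated by a tree with $s$ leaves. Write $\mathrm{opt}_s(f)$ for the least error of such a tree on the target $f$. How many labels does it take to learn something about $\mathrm{opt}_s(f)$?

### 1.1 The blow-up in known estimators

Blanc, Gupta, Lange, and Tan [BGLT20] estimate the error of a tree grown by a top-down heuristic such as ID3 or CART. For monotone $f$ on $d$ uniformly distributed bits, their procedure uses $\mathrm{poly}(\log s,\log d,1/\varepsilon)$ labels and returns a number between
$$\mathrm{opt}_t(f)-\varepsilon\quad\text{and}\quad \mathrm{opt}_s(f)+\varepsilon,\qquad\text{where } t=s^{O(\log s)/\varepsilon^2}.$$
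Blanc, Lange, and Tan [BLT22] later handled arbitrary targets with polylogarithmically many membership queries, taking $t=s^{O((\log s)^2/\varepsilon^3)}$ and losing a constant factor in the error. They asked whether the gap between $t$ and $s$ can be narrowed, and ultimately closed. Impurity-based heuristics are known to need a quasipolynomial blow-up on monotone targets [BLT20], but this says nothing about other algorithms.

**Prior lower bounds.** Testing size-$s$ trees with no blow-up takes $\tilde O(s)$ queries [CGM11, Bsh20] and requires $\Omega(\log s)$ [DLM+07, BBM12]. Bshouty and Haddad-Zaknoon [BHZ21] give further testers with quasipolynomial blow-up. Koch, Strassle, and Tan [KST23a, KST23b, KST24] prove conditional lower bounds on the running time of learning and testing trees under non-uniform distributions. We know of no published result that excludes polylogarithmic label complexity with $t=\mathrm{poly}(s)$, even for non-monotone targets.

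**Our contributions.**

1. *The blow-up is necessary.* Polylogarithmic label complexity forces $t\ge s^{(\log s)^{\Omega(1/\log\log\log s)}}$. This holds for monotone targets, with membership queries and unlimited computation.
2. *Local learning and reconstruction.* The same bound applies to any algorithm that gives label-efficient access to the predictions of an accurate size-$t$ tree.
3. *The price of a polynomial blow-up.* When $t=\mathrm{poly}(s)$, estimation for monotone targets takes $\exp((\log s)^{\Theta(1)})$ labels. A bound of the same form suffices to learn a near-optimal tree outright.

### 1.2 Formal statements of our results

**Feature space and distributional assumptions.** Inputs are uniform on $\{0,1\}^d$. A function is *monotone* if it is non-decreasing in every coordinate. In our lower bounds an algorithm may adaptively request the label of any point. This includes the model of [BGLT20], where the points must come from an unlabeled sample.

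**Notation and terminology.** Logarithms are base 2. A size-$s$ tree has at most $s$ leaves, and trees never repeat a query. For an integer-valued function $H$ on a Boolean cube, let
$$\mathrm{suc}_D(H):=\max\{\Pr[T(x)=H(x)] : T\text{ is a decision tree of depth at most }D\}.$$
For Boolean $f$, the quantity $\mathrm{suc}_D(f)-\frac12$ is the maximum of $\mathbb E\big|\mathbb E[f\mid\text{leaf}]-\frac12\big|$ over trees of depth at most $D$.

**Definition (Estimator).** An *$(s,t,\varepsilon)$-estimator* is an algorithm that, for every monotone $f$, outputs a number in $[\mathrm{opt}_t(f)-\varepsilon,\ \mathrm{opt}_s(f)+\varepsilon]$ with probability at least $2/3$.

**Theorem 1 (Lower bound for estimating learnability; informal version).** *Fix $\varepsilon<1/4$. The following hold already in dimension $d\le(\log s)^2$.*

1. *For every constant $C\ge2$, an $(s,s^C,\varepsilon)$-estimator needs $\exp((\log s)^{\Omega(1/\log C)})$ labels.*
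2. *An $(s,t,\varepsilon)$-estimator that uses $\mathrm{poly}(\log s,d)$ labels must have $t\ge s^{(\log s)^{\Omega(1/\log\log\log s)}}$.*

The formal version, Theorem 4, is a lower bound for tolerant testing. It transfers to active local learning [BBG20, BGLT20] and reconstruction [BLT22].

**Corollary 2 (Lower bound for local learning).** *Suppose an algorithm uses at most $q$ labels per prediction. Suppose also that for every monotone $f$, with probability at least $0.9$ over its shared randomness, its predictions are those of a single size-$t$ tree with error at most $O(\mathrm{opt}_s(f))+0.49$. Then both bounds of Theorem 1 hold with $q$ as the number of labels.*

The form of the first bound in Theorem 1 cannot be improved.

**Theorem 3 (Upper bound with no blow-up).** *Let $s\ge2$, $\varepsilon\in(0,\frac12)$, and $h=\lceil\log(s/\varepsilon)\rceil$. Given $h^{O(\sqrt h\log(1/\varepsilon)/\varepsilon)}\log(2d)$ random labeled examples of a monotone $f$, one can, with probability at least $2/3$, estimate $\mathrm{opt}_s(f)$ to within $\varepsilon$ and find a size-$s$ tree of error at most $\mathrm{opt}_s(f)+\varepsilon$.*

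Theorem 3 uses standard Fourier-analytic tools and makes no claim about running time.

## 2 Proof overview of Theorem 1

We construct a monotone function from a large random table that hides a secret bit. The secret determines the depth needed to approximate the function, yet any small set of table entries is independent of it.

**Queries as commitments.** Consider the OR of two groups of random bits. A tree can evaluate it by finding a 1 in either group, at an expected cost of about two queries. We read its choice of group as a truth value. If the tree must also evaluate an OR for each clause of a CNF formula, then a satisfying assignment lets it reuse the 1s it has already found. Violated clauses cost extra queries.

We divide the variables into $R$ blocks. The values chosen in a block form a message, and the number of ORs in the block that equal 1 serves as a random challenge. The tree cannot predict this challenge until it has chosen most of the message. The formula depends on all the challenges and on the table entry they address. A shallow tree is thus a successful prover in an $R$-round game.

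**A game that survives cheating.** A tree can rewrite one message after seeing its challenge, at a cost of only $O(1/R)$ of its depth. Thus a game that is broken by one cheating round gives no constant-factor gap. We give a game in which the prover must cheat in more than half of the rounds, while detecting the secret takes $2^{R/2}$ table lookups. This yields an integer-valued monotone gadget whose depth changes by a constant factor with the secret.

**Amplifying the gap.** To compose the gadget with itself we must first make it Boolean. Parity would destroy monotonicity, and a monotone combiner may let the tree skip enough work to erase the gap. We use a random monotone DNF and prove that predicting it requires evaluating almost all of its inputs. Alternating the gadget and this DNF $O(\log C)$ times gives a depth gap of $C$.

**Sources of the ideas.** Covering problems were encoded into decision trees in [KST23a, KST23b], and games into worst-case tree depth in [LM25]. Our game borrows from secret sharing [Sha79] and the sum-check protocol [LFKN92]. Checking a game's transcript with a PCP follows [CFLS97, Dru11]. The combiner adapts Talagrand's random DNF [Tal96], in the spirit of monotone hardness amplification [OD04]. Its analysis uses a supermartingale of the kind found in direct product theorems [Dru12].

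## 3 Proof of Theorem 1

**Theorem 4 (Formal version of Theorem 1).** *There is an absolute constant $c>0$ with the following property. Let $s$ be sufficiently large, let $C\ge2$, and suppose that*
$$\Lambda:=(\log s)^{c/\log C}\ \ge\ (\log\log s)^2 .$$
*Then for some $d\le(\log s)^2$ there are distributions $\mathcal D_0,\mathcal D_1$ over monotone functions $f:\{0,1\}^d\to\{0,1\}$ such that:*

1. *With probability at least $1-1/\Lambda$ over $f\sim\mathcal D_0$, $\ \mathrm{opt}_s(f)\le1/\Lambda$.*
2. *With probability at least $1-1/\Lambda$ over $f\sim\mathcal D_1$, $\ \mathrm{opt}_{s^C}(f)\ge\frac12-1/\Lambda$.*
3. *Every algorithm that makes at most $2^\Lambda$ adaptive queries to $f$ has the same output distribution under $\mathcal D_0$ and $\mathcal D_1$.*

Theorem 1 follows, since an $(s,s^C,\varepsilon)$-estimator with $\varepsilon<1/4$ distinguishes the two distributions. For its second part take $C=(\log s)^{c/(2\log\log\log s)}$, which gives $2^\Lambda=(\log s)^{\log\log s}$.

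Throughout this section $R$ is a sufficiently large even integer, $L=R/2$, and $\mathbb F$ is the field with $2^R$ elements. All implicit constants are absolute, and $o(1)$ refers to $R\to\infty$.

### 3.1 A game with a hidden secret

An instance consists of a *secret* $\sigma\in\{0,1\}\subseteq\mathbb F$ and *masks* $\mu_{j,\ell}(u)\in\mathbb F$, one for each round $j\in[R]$, level $\ell\in[L]$, and prefix $u\in\mathbb F^{j-1}$. For challenges $r\in\mathbb F^R$, define polynomials $P^*_{j,\ell}$ and values $a_{j,\ell}$ recursively by
$$
\begin{aligned}
P^*_{j,1}(X)&=\mu_{j,1}(r_{<j})+\sigma X,\\
P^*_{j,\ell}(X)&=\mu_{j,\ell}(r_{<j})+\sum_{i=1}^{j-1}a_{i,\ell-1}X^i\qquad(\ell\ge2),\\
a_{j,\ell}&=P^*_{j,\ell}(r_j).
\end{aligned}
$$
Note that $P^*_{j,\ell}$ depends only on $r_{<j}$, and $a_{j,\ell}$ only on $r_{\le j}$. The *table* of the instance is the map $\tau(r):=(a_{1,L},\dots,a_{R,L})$.

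A *message* is an $L$-tuple of polynomials over $\mathbb F$ of degree at most $R$. A sequence of messages $M_j=(P_{j,1},\dots,P_{j,L})$, $j\in[R]$, is *accepted on* $(r,b)\in\mathbb F^R\times\mathbb F^R$ if:

- **(V1)** the coefficient of $X$ in $P_{j,1}$ is $0$ for all $j$;
- **(V2)** the coefficient of $X^i$ in $P_{j,\ell}$ is $P_{i,\ell-1}(r_i)$ for all $1\le i<j$ and $\ell\ge2$;
- **(V3)** $P_{j,L}(r_j)=b_j$ for all $j$.

If $\sigma=0$, the *true messages* $M_j^*=(P^*_{j,\ell})_{\ell\in[L]}$ are accepted on $(r,\tau(r))$.

Call a message $(P_1,\dots,P_L)$ *lucky in round $j$* if for some $\ell$ we have $P_\ell\ne P^*_{j,\ell}$ but $P_\ell(r_j)=P^*_{j,\ell}(r_j)$. Once the message and $r_{<j}$ are fixed, at most $R^2$ values of $r_j$ make it lucky.

**Lemma 5 (Cheating takes many rounds).** *If $\sigma=1$ and $M_1,\dots,M_R$ is accepted on $(r,\tau(r))$, then there are fewer than $L$ rounds $j$ in which $M_j$ is not lucky.*

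*Proof.* Suppose $j_1<\dots<j_L$ are such rounds. We show by induction that $P_{j_\ell,\ell}(r_{j_\ell})\ne a_{j_\ell,\ell}$. For $\ell=L$ this contradicts (V3).

Since $M_{j_\ell}$ is not lucky, it suffices to show that $P_{j_\ell,\ell}\ne P^*_{j_\ell,\ell}$. For $\ell=1$ their coefficients of $X$ differ by (V1). For $\ell\ge2$ their coefficients of $X^{j_{\ell-1}}$ differ by (V2) and the induction hypothesis. ∎

**Lemma 6 (Few entries reveal nothing).** *Let the masks be independent and uniform. For every $Q\subseteq\mathbb F^R$ with $|Q|<2^L$, the distribution of $(\tau(r))_{r\in Q}$ does not depend on $\sigma$.*

*Proof.* The table is an $\mathbb F$-linear function of $(\sigma,\mu)$. It therefore suffices to find masks $\mu^\circ$ for which the table of $(1,\mu^\circ)$ vanishes on $Q$. The instances $(0,\mu)$ and $(1,\mu+\mu^\circ)$ then agree on $Q$ for every $\mu$.

Call a prefix *$\ell$-heavy* if more than $|Q|/2^\ell$ elements of $Q$ extend it. We choose masks level by level so that $a_{j,\ell}=0$ whenever $r_{\le j}$ is $\ell$-heavy. Fix $\ell$, $j$, and $u\in\mathbb F^{j-1}$.

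- Suppose $u$ is $(\ell-1)$-heavy. Then $\ell\ge2$ and all prefixes of $u$ are $(\ell-1)$-heavy, so $a_{i,\ell-1}=0$ for all $i<j$. Setting $\mu^\circ_{j,\ell}(u)=0$ makes $P^*_{j,\ell}$ the zero polynomial.
- Otherwise, at most one extension $(u,r_j)$ is $\ell$-heavy. If there is one, choose the constant term $\mu^\circ_{j,\ell}(u)$ so that $P^*_{j,\ell}$ vanishes at that $r_j$.

Since $|Q|<2^L$, every prefix of an element of $Q$ is $L$-heavy. Hence the table vanishes on $Q$. ∎

### 3.2 From the game to formulas

We use polynomial-length, constant-query PCPs of proximity, with each local test written as a set of clauses.

**Fact 7 ([BGHSV06, DR06]).** *There are constants $q\in\mathbb N$ and $\rho>0$ and an integer polynomial $p$ such that the following holds. For every Boolean circuit $\Phi$ of size at most $S$, counting inputs, there is a CNF $\psi$ over the inputs of $\Phi$ and auxiliary variables. It has at most $p(S)$ clauses, each with between $1$ and $q$ literals, and:*

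- *every input accepted by $\Phi$ extends to a satisfying assignment of $\psi$;*
- *if an assignment violates less than a $\rho$ fraction of the clauses, its input part is within relative Hamming distance $1/200$ of an input accepted by $\Phi$.*

**Lemma 8 (Robust formulas).** *There are constants $\Delta\in\mathbb N$ and $\gamma\in(0,1)$ such that for all large $R$ there exist:*

- *integers $m\ge R^8$ and $n\le R^{O(1)}$ with $Rm\le n\le\Delta Rm$, and disjoint blocks $B_1,\dots,B_R\subseteq[n]$ of size $m$;*
- *an encoding $\mathrm{Enc}$ of messages into $\{0,1\}^m$ with distance at least $m/4$;*
- *for each $(r,b)$, a CNF $\varphi_{r,b}$ on the variables $[n]$, in which each clause has between $1$ and $\Delta$ literals and each variable occurs in at most $\Delta$ clauses.*

*These satisfy:*

*(a) If $M_1,\dots,M_R$ is accepted on $(r,b)$, then $\varphi_{r,b}$ has a satisfying assignment $w$ with $w|_{B_j}=\mathrm{Enc}(M_j)$ for all $j$.*

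*(b) If $w$ violates at most $\gamma n$ clauses of $\varphi_{r,b}$, then some sequence accepted on $(r,b)$ has $\sum_j\mathrm{dist}(w|_{B_j},\mathrm{Enc}(M_j))\le Rm/100$.*

*Proof.* A message has $O(R^3)$ bits. Encode it with a binary linear code of length $m_0=O(R^3)$ and distance at least $m_0/4$. For some $S=R^{O(1)}$ and every $(r,b)$, a circuit of size at most $S$ accepts exactly the encodings of sequences accepted on $(r,b)$. Let $\psi$ be its CNF from Fact 7.

Let $\mathrm{Enc}$ repeat each code bit $\nu=R^8p(S)$ times, and put $m=\nu m_0$. Repeat the list of clauses of $\psi$ until it has between $Rm$ and $2Rm$ clauses.

We now apply expander replacement [PY91]. Replace each occurrence of a variable by a fresh copy. The *cloud* of a variable consists of these copies and, for an input variable, its $\nu$ positions in the blocks. On each cloud place a bounded-degree multigraph in which every set of at most half the vertices has at least as many outgoing edges as vertices. For each edge add two clauses expressing equality. Pad with unused variables to reach $n=(2q+1)Rm$. Property (a) and the bounds involving $\Delta$ are immediate.

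If $w$ violates at most $\gamma n$ clauses, then by expansion at most $\gamma n$ variables disagree with the majority of their cloud. The majority assignment therefore violates at most $2\gamma n$ of the repeated clauses of $\psi$. Choose $\gamma$ so that $2\gamma(2q+1)<\rho$ and $\gamma(2q+1)\le1/200$. By Fact 7, the input part of the majority assignment is within relative distance $1/200$ of an accepted encoding. The sum in (b) is then at most $Rm/200+\gamma n\le Rm/100$. ∎

### 3.3 Properties of the gadget

Set $\theta:=\gamma/(100\Delta)$, and fix a positive integer $\kappa$ with
$$2^{-\kappa}\cdot2\kappa(\Delta^2+1)\le\theta/8. \tag{1}$$

The gadget has $2\kappa n$ input bits, with $\kappa$ bits for each *literal* $(v,a)\in[n]\times\{0,1\}$. The literal $(v,a)$ stands for the condition $w_v=a$. A literal is *lit* if at least one of its bits is 1. A variable is lit if one of its two literals is, and a clause is lit if one of its literals is.

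Let $r_j(x)$ be the number of lit variables in $B_j$, viewed as a field element through a fixed injection $\{0,\dots,m\}\to\mathbb F$. Put $\varphi_x:=\varphi_{r(x),\tau(r(x))}$ and define
$$G(x):=(\Delta n+1)\cdot\#\{\text{lit variables}\}+\#\{\text{lit clauses of }\varphi_x\}.$$
There are at most $\Delta n$ clauses. So $G$ takes values in $\{0,\dots,n^3\}$, and its value determines the number of lit variables. Evaluating $G$ takes one table lookup.

The gadget is monotone. Suppose we raise some bits. If no new variable becomes lit, the formula is unchanged and its lit clauses stay lit. Otherwise the first term grows by more than the second can shrink.

Let $D:=\lfloor(2+\theta)n\rfloor$ and $D':=\lfloor(2+2\theta)n\rfloor$. The next two lemmas hold uniformly over all choices of masks.

**Lemma 9 (Secret 0 makes the gadget easy).** *If $\sigma=0$, then $\mathrm{suc}_D(G)\ge1-e^{-\Omega(n)}$.*

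*Proof.* To *visit $v$ with value $a$*, read the bits of $(v,a)$ until a 1 appears. If none does, say that $v$ *fails* and read all the bits of $(v,1-a)$. In either case we learn whether $v$ is lit.

Visit the blocks in order. On reaching $B_j$ we know $r_{<j}$, and hence $M_j^*$. Visit $B_j$ with the values $\mathrm{Enc}(M^*_j)$. After the last block we know $\varphi_x$. By Lemma 8(a) the values used so far extend to a satisfying assignment $w$, and we visit the remaining variables according to $w$. Finally, read all bits of every variable that shares a clause with a failed variable.

Every clause contains a literal $(v,w_v)$. If $v$ did not fail, the clause is lit. If $v$ failed, all bits of the clause have been read. So $G(x)$ is determined.

Charge each $v$ for the bits of $(v,w_v)$ read during its visit, plus $2\kappa(\Delta^2+1)$ if it fails. These charges cover all queries. They are bounded, and they are i.i.d. because every visit reads fresh bits. By (1) their mean is at most $2+\theta/8$. By Hoeffding's inequality, truncating the procedure at depth $D$ introduces error $e^{-\Omega(n)}$. ∎

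**Lemma 10 (Secret 1 makes the gadget hard).** *If $\sigma=1$, then $\mathrm{suc}_{D'}(G)=o(1)$. For either value of $\sigma$, $\mathrm{suc}_0(G)=o(1)$.*

*Proof.* We use the Littlewood–Offord bound [Erd45]: a linear form in independent fair bits with $u$ nonzero coefficients takes any given value with probability $O(u^{-1/2})$.

At a node of a decision tree, call a variable *open* if no 1 has been seen among its bits, and *closed* otherwise. Call it *pending* if it is open and has an unread bit. An open variable that is not pending is unlit.

Conditioned on the node, pending variables are lit independently, each with probability in $[\frac12,1-4^{-\kappa}]$. Each such indicator is a mixture that gives constant weight to a fair bit. Hence:

> $(*)$ If a set of variables contains $u$ pending ones, the number of lit variables in the set takes any given value with conditional probability $O(u^{-1/2})$.

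Applying $(*)$ at the root gives $\mathrm{suc}_0(G)=o(1)$.

Now let $\sigma=1$ and let $T$ have depth at most $D'$. As $T$ runs we maintain an assignment $w$. If $v$ is open then $w_v=0$. If $v$ is closed, then $(v,w_v)$ is the literal in which its first 1 was seen. Call $v$ *doubled* if a 1 has been seen in both of its literals.

Call $x$ *typical* if

- $T$ sees at most $(1+2\theta)n$ ones;
- at most $\theta n/2$ literals are unlit;
- each block has at most $m/50$ unlit variables.

The answers that $T$ receives are fair coins. By Hoeffding's inequality and (1), $x$ is typical with probability $1-o(1)$.

*Step 1: Committed messages are rarely lucky.* Say that $B_j$ *settles* at the first moment, if there is one, when at most $m/20$ of its variables are open. Let $\widehat M_j$ be the message whose encoding is nearest to $w|_{B_j}$ at that moment, with ties broken by a fixed rule. Exactly $\lfloor m/20\rfloor$ variables of $B_j$ are then open. If $x$ is typical, at least $m/50$ of them are pending.

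Fix all bits belonging to variables outside $B_j$. This fixes $r_{<j}$ and turns $T$ into a tree on the bits of $B_j$. Condition further on a node at which $B_j$ settles with at least $m/50$ pending variables. This fixes $\widehat M_j$. By $(*)$, it is lucky in round $j$ with conditional probability $O(R^2/\sqrt m)=O(R^{-2})$. The argument does not depend on the order in which $T$ reads the blocks.

Call $x$ *good* if it is typical and no settled block $B_j$ has $\widehat M_j$ lucky in round $j$. By a union bound, $x$ is good with probability $1-o(1)$.

*Step 2: Many clauses are violated.* Suppose $x$ is good and at most $\theta n$ variables are open at the leaf. We claim that the final $w$ violates more than $\gamma n$ clauses of $\varphi_x$.

If not, let $M_1,\dots,M_R$ be the accepted sequence given by Lemma 8(b). At most $R/5$ blocks have $\mathrm{dist}(w|_{B_j},\mathrm{Enc}(M_j))>m/20$. At most $20\theta n/m\le R/5$ blocks never settle.

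In any other block, $w$ changed in at most $m/20$ positions after settling. At the moment of settling it was therefore within $m/10<m/8$ of $\mathrm{Enc}(M_j)$. Thus $M_j=\widehat M_j$, which is not lucky. There are at least $3R/5\ge L$ such blocks, contradicting Lemma 5.

*Step 3: The leaf does not predict $G$.* Let $A_1$ be the event that at least $\theta n/2$ variables are pending at the leaf of $T$. Since $G$ determines the number of lit variables, $(*)$ gives $\Pr[A_1\text{ and }T=G]=o(1)$.

Extend $T$ to a tree $T^+$ by reading all remaining bits of the variables that are open at its leaf. A leaf of $T^+$ determines the set of lit variables, and hence $\varphi_x$. Call a clause *undecided* at this leaf if no 1 has been seen among the bits of its literals and at least one of those bits is unread. Let $A_2$ be the event that at least $\gamma n/2$ clauses are undecided.

We check that every good $x$ lies in $A_1\cup A_2$. If more than $\theta n$ variables are open at the leaf of $T$, typicality gives $A_1$. Otherwise at most $(1+2\theta)n-(1-\theta)n=3\theta n$ variables are doubled. From the violated clauses of Step 2, discard those containing an unlit literal or a variable that is open or doubled at the leaf of $T$. This removes at most $\Delta(\theta/2+\theta+3\theta)n\le\gamma n/2$ clauses. Every literal of a remaining clause has the form $(v,1-w_v)$ with $v$ closed and not doubled, so no 1 has been seen in it. Since the literal is lit, it has an unread bit. Thus $A_2$ holds.

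Finally, condition on a leaf of $T^+$ in $A_2$. Greedily choose $\Omega(n)$ undecided clauses so that no clause of $\varphi_x$ shares variables with two of them. This is possible because each choice excludes at most $\Delta^4$ clauses. Designate one unread bit $\xi_i$ in each chosen clause, and expose all non-designated bits.

Independently for each chosen clause, all its non-designated bits are 0 with probability at least $2^{-\kappa\Delta}$. Except with probability $e^{-\Omega(n)}$, this happens for $\Omega(n)$ of them. The designated bits do not affect which variables are lit, and each clause involves at most one of them. So $G$ is now an affine function of the $\xi_i$ with $\Omega(n)$ nonzero coefficients. The Littlewood–Offord bound gives $\Pr[A_2\text{ and }T=G]=o(1)$, which completes the proof. ∎

### 3.4 Amplifying the gap

Put $\beta:=\theta/30$. For a function $H$ on a Boolean cube with values in $\{0,\dots,V\}$, let $H^\dagger(x):=V-H(\bar x)$, where $\bar x$ is the bitwise complement. For even $N$ and $W:\{0,\dots,V\}^N\to\{0,1\}$, define
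$$W[H](x^1,\dots,x^N):=W\big(H(x^1),\dots,H(x^{N/2}),H^\dagger(x^{N/2+1}),\dots,H^\dagger(x^N)\big).$$
If $H$ and $W$ are monotone, so is $W[H]$. Using $H^\dagger$ on half of the copies lets us balance $W[H]$ with a choice of $W$ that is independent of $H$, and hence of the secret.

**Lemma 11 (A monotone combiner that needs almost every input).** *Let $N$ be even and sufficiently large, and let $1\le V\le N^{1/20}$. There is a distribution over monotone $W:\{0,\dots,V\}^N\to\{0,1\}$ such that the following holds. For every $H$ and integer $E\ge0$ with $\mathrm{suc}_E(H)\le\beta/10$, with probability at least $1-N^{-1/30}$ over $W$,*
$$\mathrm{suc}_{\lfloor(1-2\beta)NE\rfloor}(W[H])\le\tfrac12+N^{-1/30}.$$

*Proof.* Let $\omega=\lceil N^{1/4}\rceil$ and $\delta=N^{-1/12}$. A *random term* is a conjunction of $\omega$ tests "$g_i\ge z$", with the pairs $(i,z)$ independent and uniform in $[N]\times[V]$. Let $W$ be the OR of a Poisson number of independent random terms, with mean $2^\omega\ln2$.

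A point $g$ satisfies a random term with probability $\alpha(g)^\omega$, where $\alpha(g)=\sum_ig_i/(NV)$. Call $g$ *central* if $|\alpha(g)-\frac12|\le N^{-1/3}$. For central $g$, the number of satisfied terms is Poisson with mean $\ln2\pm O(\delta)$. Hence $\Pr_W[W(g)=1]=\frac12\pm O(\delta)$.

Let $\mathbf g$ be the vector passed to $W$ when $W[H]$ receives a uniform input. Its coordinates are independent and $\mathbb E\,\alpha(\mathbf g)=\frac12$. By Hoeffding's inequality it is central with probability at least $1-\delta$.

*Step 1: Many coordinates stay uncertain.* Call a distribution *spread* if no value has probability greater than $\frac12$. Let $T$ have depth at most $(1-2\beta)NE$. Conditioned on a leaf of $T$, the coordinates of $\mathbf g$ are independent. We claim that with probability at least $1-\delta$ over the leaf, at least $J:=\lceil\beta N\rceil$ of them are spread.

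Call a restriction of copy $i$ *revealing* if it fixes at most $E$ bits and the conditional law of $\mathbf g_i$ is not spread. Let $Y$ be the number of copies whose restriction at the leaf is revealing. At least $2\beta N$ copies receive at most $E$ queries, so it suffices to show that $\Pr[Y\ge\beta N]\le\delta$.

Give a restriction payoff 2 if it is revealing and payoff 1 otherwise. Let $U_i(\pi)$ be the largest expected payoff obtainable from the restriction $\pi$ by querying copy $i$ further and stopping at will. A strategy that stops at a revealing restriction with probability $p$ predicts $\mathbf g_i$ with probability at least $p/2$ within $E$ queries. Since $\mathrm{suc}_E(H^\dagger)=\mathrm{suc}_E(H)$, we get $U_i(\emptyset)\le1+\beta/5$.

No query increases $U_i$ in expectation, so $\prod_iU_i$ is a supermartingale along $T$. At the leaf it is at least $2^Y$. Therefore $\Pr[Y\ge\beta N]\le e^{\beta N/5}2^{-\beta N}\le\delta$.

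*Step 2: A property of $W$ that does not mention trees.* Fix a code $Z\subseteq\{0,1\}^J$ with $N^2$ words and distance at least $J/4$. A *configuration* is an ordered pair $(g^0,g^1)$ of points that differ in exactly $J$ coordinates $i_1<\dots<i_J$. For $y\in Z$, let $g^y$ take coordinate $i_k$ from $g^{y_k}$ and agree with both points elsewhere.

We claim that, except with probability $e^{-N}$ over $W$, every configuration satisfies
$$\mathbb E_{y\in Z}\,W(g^y)\ \ge\ \tfrac12\Pr_{y\in Z}[g^y\text{ is central}]-O(\delta). \tag{2}$$

Fix a configuration. For distinct central points $g^y$ and $g^{y'}$, their coordinatewise minimum has
$$\alpha(g^y\wedge g^{y'})=\frac{\alpha(g^y)+\alpha(g^{y'})}2-\frac{\|g^y-g^{y'}\|_1}{2NV}\le\frac12+N^{-1/3}-\frac\beta{8V}\le\frac12-\frac\beta{16V}.$$
So the expected number of terms satisfied by both is at most $(1-\beta/(8V))^\omega\le\exp(-\beta N^{1/5}/8)$.

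For each central $g^y$, count the terms satisfied by $g^y$ and by no other central $g^{y'}$. These counts concern disjoint sets of terms, so they are independent Poisson variables. Each has mean at least $\ln2-O(\delta)$, and so is positive with probability at least $\frac12-O(\delta)$. By Hoeffding's inequality, (2) fails with probability at most $\exp(-2\delta^2N^2)=\exp(-2N^{11/6})$. A union bound over the at most $(V+1)^{2N}$ configurations proves the claim.

*Step 3: Leaves are nearly unbiased.* Suppose $W$ satisfies (2). A spread distribution can be coupled with itself so that the two samples always differ. To see this, lay out its masses as half-open arcs of a circle and pick a uniform pair of antipodal points.

At a leaf with at least $J$ spread coordinates, use this coupling on $J$ of them and the identity coupling on the rest, independently across coordinates. This produces a random configuration in which every $g^y$ has the conditional law of $\mathbf g$. Averaging (2) gives
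$$p_{\rm leaf}:=\mathbb E[W(\mathbf g)\mid\text{leaf}]\ \ge\ \tfrac12\Pr[\mathbf g\text{ is central}\mid\text{leaf}]-O(\delta).$$
By Step 1, every tree of the allowed depth, including one chosen after seeing $W$, therefore satisfies
$$\mathbb E\,(\tfrac12-p_{\rm leaf})_+=O(\delta). \tag{3}$$

Let $\bar p=\mathbb E_{\mathbf g}W(\mathbf g)$. Applying (3) to the depth-0 tree shows that $\bar p\ge\frac12-O(\delta)$, except with probability $e^{-N}$. We also have $\mathbb E_W\,\bar p\le\frac12+O(\delta)$. Together these give $\mathbb E_W(\bar p-\frac12)_+=O(\delta)$. By Markov's inequality, $\bar p\le\frac12+\sqrt\delta$ except with probability $O(\sqrt\delta)$.

When this bound and (2) both hold, every tree of the allowed depth has
$$\mathbb E\,|p_{\rm leaf}-\tfrac12|=(\bar p-\tfrac12)+2\,\mathbb E\,(\tfrac12-p_{\rm leaf})_+=O(\sqrt\delta).$$
Since $\sqrt\delta=N^{-1/24}$, the lemma follows. ∎

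Let $n'=2\kappa n$. For Boolean $f$, write $(G\circ f)(x^1,\dots,x^{n'}):=G(f(x^1),\dots,f(x^{n'}))$.

**Lemma 12 (Depths multiply under composition).** *For all integers $E,F\ge0$:*

*(a) $\mathrm{suc}_{EF}(G\circ f)\le\mathrm{suc}_E(G)+n'\big(\mathrm{suc}_F(f)-\frac12\big)$.*

*(b) If $|\mathbb Ef-\frac12|\le\frac1{2n'}$, then $1-\mathrm{suc}_{EF}(G\circ f)\le3\big(1-\mathrm{suc}_E(G)\big)+n'\big(1-\mathrm{suc}_F(f)\big)$.*

*Proof.* (a) Run a tree $T$ of depth at most $EF$. Announce $u_i=f(x^i)$ just before the $(F+1)$st query to $x^i$, or after $T$ halts if there is no such query. This experiment can be sampled step by step:

- Before the announcement, the answers in $x^i$ are fair coins.
- The announced bit is 1 with probability $p_i$, the conditional mean of $f$ given those answers.
- Later answers follow the conditional law of $x^i$ given its earlier answers and $f(x^i)=u_i$.

Consider a second experiment in which each announced bit is instead a fair coin. If this makes the later conditioning impossible, answer arbitrarily. Coupling the experiments step by step bounds their total variation distance by $\sum_i\mathbb E|p_i-\frac12|$, with expectations taken in the first experiment. Once the other copies are fixed, the queries to $x^i$ before its announcement form a tree of depth at most $F$. So each summand is at most $\mathrm{suc}_F(f)-\frac12$.

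In the second experiment $u$ is uniform and may be drawn in advance. At most $E$ of its bits are consulted before $T$ halts. Hence $T$ outputs $G(u)$ with probability at most $\mathrm{suc}_E(G)$.

(b) Substitute the best tree for $f$ into the best tree for $G$. The vector $(f(x^i))_i$ has density at most $(1+1/n')^{n'}<3$ with respect to the uniform distribution. A union bound over the outer tree and the $n'$ inner trees gives the claim. ∎

### 3.5 Proof of Theorem 4

**Parameters.** Let $h=\log s$, and let $k$ be the least integer with $(1+\theta/5)^k\ge4C$. Then $k\le K\log C$ for an absolute constant $K$. Fix a constant $A\ge1$ such that $10n^{61}\le R^A$ for all large $R$, and put $c=1/(3AK)$.

Let $R$ be the largest even integer with $R^{Ak}\le h$. Then
$$n\ge R\ge\Lambda^3-2\ge\Lambda^2,\qquad k\le\log h\le\sqrt\Lambda.$$
In particular $R\to\infty$ as $s\to\infty$.

Let $N$ be the largest even integer with $(ND)^k\le h$. Since $D\le3n$, we have $N\ge R^A/D-2\ge n^{60}$. By maximality of $N$,
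$$h\ \ge\ (ND)^k\ \ge\ h\Big(\frac N{N+2}\Big)^k\ \ge\ \frac h2 .$$
Lemma 11 applies with $V=n^3$, and $N^{-1/30}\le n^{-2}$.

**The distributions.** To sample from $\mathcal D_\sigma$, draw uniform masks and let $G$ be the gadget with secret $\sigma$. Independently draw $W_1,\dots,W_k$ from the distribution of Lemma 11. Define
$$H_1=G,\qquad f_i=W_i[H_i],\qquad H_{i+1}=G\circ f_i,$$
and output $f=f_k$. This function is monotone. Since $D\ge2n$ and $\kappa\le R$, its number of inputs is
$$d=(n'N)^k\le\kappa^k(ND)^k\le h^2.$$

**The case $\sigma=1$.** Put $E_1=D'$, $F_i=\lfloor(1-2\beta)NE_i\rfloor$, and $E_{i+1}=D'F_i$. Lemma 10 gives $\mathrm{suc}_{E_1}(H_1)\le\beta/10$.

Suppose $\mathrm{suc}_{E_i}(H_i)\le\beta/10$. Since $W_i$ is independent of $H_i$, Lemma 11 gives $\mathrm{suc}_{F_i}(f_i)\le\frac12+n^{-2}$ except with probability $n^{-2}$. Lemmas 10 and 12(a) then give
$$\mathrm{suc}_{E_{i+1}}(H_{i+1})\le o(1)+n'n^{-2}\le\beta/10 .$$
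By induction, $\mathrm{suc}_{F_k}(f)\le\frac12+n^{-2}$ except with probability $kn^{-2}\le1/\Lambda$.

For large $n$ we have $(1-3\beta)D'/D\ge(1-\theta/10)(1+\theta/3)\ge1+\theta/5$. Therefore
$$F_k\ge\big((1-3\beta)ND'\big)^k\ge4C(ND)^k\ge2Ch.$$
Truncating a size-$s^C$ tree at depth $F_k$ changes it on at most an $s^C2^{-2Ch}\le1/s$ fraction of inputs. Hence $\mathrm{opt}_{s^C}(f)\ge\frac12-n^{-2}-1/s\ge\frac12-1/\Lambda$.

**The case $\sigma=0$.** Run the same induction with all depths equal to 0, using the second statement of Lemma 10. Except with probability $kn^{-2}\le1/\Lambda$, it shows that $|\mathbb Ef_i-\frac12|\le n^{-2}\le1/(2n')$ for every $i$. Assume that this holds.

Let $\eta=1-\mathrm{suc}_D(G)$, which is $e^{-\Omega(n)}$ by Lemma 9. Let $\eta_i=1-\mathrm{suc}_{(ND)^i}(f_i)$ and $\eta_0=0$. We can compute $f_{i+1}$ by computing all $N$ inputs of $W_{i+1}$. With Lemma 12(b), this gives
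$$\eta_{i+1}\le N(3\eta+n'\eta_i)\le n'N(\eta+\eta_i).$$
Thus $\eta_k\le kd\eta\le h^3e^{-\Omega(n)}\le1/\Lambda$, where the last step uses $n\ge\Lambda^2\ge\Lambda(\log h)^2$. A tree of depth $(ND)^k\le h$ has at most $s$ leaves, so $\mathrm{opt}_s(f)\le1/\Lambda$.

**Indistinguishability.** Fix $W_1,\dots,W_k$ and the algorithm's random bits. These are independent of the masks, and their distribution does not depend on $\sigma$.

The function $f$ is given by a formula with $d$ leaves. It has fewer than $d$ gates labeled $G$, and only these gates use the table. So $2^\Lambda$ queries to $f$ can be answered with at most
$$2^\Lambda h^2<2^{\Lambda^2/2}\le2^L$$
table lookups. A transcript of these adaptive lookups occurs exactly when the table takes specified values on a specified set of fewer than $2^L$ entries. By Lemma 6, this event has the same probability for both secrets. ∎

## 4 Proofs of Corollary 2 and Theorem 3

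### 4.1 Local learning

*Proof of Corollary 2.* Let $t\le s^C$ and draw $f$ from one of the distributions of Theorem 4. Compare the algorithm's predictions with $f$ on a large constant number of random points. This uses $O(q+1)$ labels.

With probability at least $0.9-o(1)$, the predictions have error at most $0.49+o(1)$ under $\mathcal D_0$, and at least $\frac12-o(1)$ under $\mathcal D_1$. So the comparison distinguishes the two distributions, and $q=\Omega(2^\Lambda)$. ∎

### 4.2 The upper bound

Here we let $f$ and $T$ take values in $\{\pm1\}$, and write $\chi_j(x)=2x_j-1$. The next lemma combines a hybrid argument in the style of [OSSS05] with the influence bound of O'Donnell and Servedio [OS07].

**Lemma 13 (Noise preserves correlation with shallow trees).** *Let $f$ be monotone and let $T$ have depth at most $h$. Obtain $y$ from a uniform $x$ by rerandomizing each coordinate independently with probability $p$. Then*
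$$\big|\mathbb E[T(x)f(x)]-\mathbb E[T(x)f(y)]\big|\le p\sqrt h.$$

*Proof.* Let $y^{(i)}$ agree with $x$ on the first $i$ coordinates that $T$ queries on $x$ (all of them, if there are fewer), and with $y$ elsewhere. Then $y^{(0)}=y$. Conditioned on the leaf of $x$, the point $y^{(h)}$ is uniform in that leaf. Hence $\mathbb E[T(x)f(y^{(h)})]=\mathbb E[T(x)f(x)]$.

Condition on $x$ reaching an internal node $v$ at depth $i$ that queries coordinate $j$. Then $y^{(i+1)}$ is uniform in the subcube of $v$, and $y^{(i)}$ is obtained from it by flipping coordinate $j$ with probability $p/2$. By monotonicity, such a flip changes $f$ with probability $\mathbb E[f\chi_j\mid v]$. Summing over nodes,
$$\Pr[f(y^{(0)})\ne f(y^{(h)})]\le\frac p2\,\mathbb E\Big[f(x)\sum_{j\text{ queried on }x}\chi_j(x)\Big]\le\frac p2\sqrt h.$$
The last step is Cauchy–Schwarz, since the sum is a martingale with at most $h$ unit steps. ∎

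*Proof of Theorem 3.* Truncating a size-$s$ tree at depth $h$ changes its error by at most $\varepsilon$. It therefore suffices to estimate $\mathbb E[Tf]$ simultaneously for all trees of depth at most $h$.

Take $p=\varepsilon/\sqrt h$ and $k=\lceil\ln(1/\varepsilon)/p\rceil$. We have
$$\mathbb E[T(x)f(y)]=\sum_{S\subseteq[d]}(1-p)^{|S|}\,\widehat T(S)\widehat f(S).$$
By Cauchy–Schwarz, the terms with $|S|>k$ contribute at most $\varepsilon$ in absolute value. Expanding $T$ over its leaves gives $\sum_{|S|\le k}|\widehat T(S)|\le(h+1)^k$.

From $O((h+1)^{2k}k\log(2d)/\varepsilon^2)$ random examples we can, with probability at least $2/3$, estimate every $\widehat f(S)$ with $|S|\le k$ to within $\varepsilon/(h+1)^k$. By Lemma 13, these estimates determine every $\mathbb E[Tf]$ to within $3\varepsilon$. Output the size-$s$ tree of depth at most $h$ with the least estimated error, together with that estimate. Rescaling $\varepsilon$ by a constant completes the proof. ∎

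## 5 Conclusion

Polylogarithmic label complexity for decision tree learnability comes with a superpolynomial loss in tree size, whatever the algorithm and even for monotone targets. In particular, the size gap in [BGLT20, BLT22] cannot be made polynomial within their label budgets. Three questions remain open.

- For polylogarithmic label complexity and constant $\varepsilon$, the best exponent $C$ in $t=s^C$ lies between $(\log s)^{\Omega(1/\log\log\log s)}$ and $O(\log s)$. Is it a fixed power of $\log s$?
- For $t=s$ and monotone targets, the label complexity lies between $\exp((\log s)^{\Omega(1)})$ and $\exp(\tilde O(\sqrt{\log s}))\log d$. Is $\frac12$ the right exponent?
- The functions in $\mathcal D_0$ are close to size-$s$ trees but need not equal one. Does the lower bound with polynomial blow-up persist under the promise $\mathrm{opt}_s(f)=0$?
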